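# Satisfiability of Separation Logic with Linearly Compositional Predicates and Interacting Set Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Chen and Wu introduced a separation logic whose linearly compositional inductive predicates carry difference-bound set constraints. They gave a nonelementary procedure for satisfiability, under the condition that different set parameters of a predicate do not interact, and left the exact complexity open. We show that the problem is PSPACE-complete. We then allow arbitrary difference bounds between the minima and maxima of different parameters, while each set equation remains confined to one parameter. Satisfiability stays decidable and becomes Ackermann-complete. If set equations may mix parameters too, it is undecidable. The lower bounds hold for fixed predicates, and the upper bounds allow cardinality constraints outside the inductive rule. As in the original procedure, the data fields in that rule are assumed to impose no constraints of their own.

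## 1 Introduction

Separation logic with inductive definitions describes linked data structures by recursive predicates. To specify the contents of a structure, these predicates need parameters that range over sets of data values. Recursion, sets and arithmetic together easily lead to undecidability, so it matters which combinations admit a complete satisfiability procedure, and at what cost.

Gao, Chen and Wu [8] proposed one such combination, $\mathsf{SLID}^{\mathsf S}_{\mathsf{LC}}$. Its predicates describe list segments, and each unfolding changes the set parameters according to a difference-bound set constraint ($\mathcal{DBS}$). Their main theorem states that satisfiability is decidable. Their upper bound is nonelementary, and they leave the exact complexity open. They also require the set parameters to be *independent* (their condition C3): no atom of the inductive rule may mention two of them. This excludes, for example, a sorted list of intervals in which each start precedes the corresponding end.

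*Main contributions.* We determine the complexity of the problem, and we show that independence is unnecessary for arithmetic atoms.

| Atoms that may mix set parameters | Result of [8] | Theorem 3 |
|---|---|---|
| none | nonelementary upper bound | PSPACE-complete |
| arithmetic atoms | not covered | decidable, Ackermann-complete |
| arithmetic atoms and set equations | not covered | undecidable |

The other conditions of [8] are kept, and data fields in the rule are assumed to add no constraints (Section 3). In the upper bounds, the predicate is part of the input, constants are binary, and the formula may contain cardinality constraints. Each lower bound holds for one fixed predicate.

Decidability in the second row rests on two arguments. The *first* replaces any run of a difference-bound relation by one that is piecewise monotone along residue classes, without changing its endpoints or its monotone variables (Lemma 4). The *second* shows that a vector addition system can recognise the sets of values visited by a monotone run (Lemma 5). Since values may repeat unboundedly often, the direct construction would need zero tests. We avoid them by a suitable schedule.

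Our proofs do not use the transitive closure formulae of [8]. The formula given there for several parameters is not exact (see the remark in Section 5), so we also supply a complete proof of the original decidability statement.

*Related work.* The closest work is [8], whose bound has not, to our knowledge, been improved. It builds on procedures for lists [11] and trees [24] with integer data. Later work on inductive definitions with theories concerns, for instance, pointer arithmetic [23] and entailment modulo theories [6]. Decidable logics of sets with cardinalities and extrema [16] or intervals [4] have no construct for comparing the $j$-th elements of two sets for all $j$. The array logic of [13] has such comparisons, but no operator for the set of values of an array.

We use several known techniques. Unfolded constraint graphs and closed forms of difference-bound relations come from [3, 2, 15]. Automata with a final arithmetic test on counters come from [14], and a variant is used in [8]. Our short-witness argument for them is standard (cf. [7]). The link between counters without zero tests and matchings of positions is classical [10], and was applied to logic in [1]. The PSPACE lower bound uses the fact that the configuration graph of a deterministic machine may be explored in both directions [19].

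## 2 Logics for sets and runs

Set variables range over finite subsets of $\mathbb Z$, and $[a,b]$ denotes an interval of integers. The terms $\min S$ and $\max S$ are the *extremes* of $S$. They are undefined if $S=\emptyset$, and an atom containing an undefined term is false.

**Definition 1** ([8]). A $\mathcal{DBS}$ formula is a conjunction of

- *set atoms* $U=W\cup T$, where $U,W$ are set variables and $T$ is a possibly empty union of singletons $\{e\}$;
- *arithmetic atoms* $e\le e'+c$, where $c\in\mathbb Z$.

Here $e,e'$ are extremes of set variables. The comparisons $=$, $\ge$ and $<$ are abbreviations.

The logic $\mathcal{PS}$ consists of Boolean combinations of set inclusions and linear inequalities. The inequalities are over integer variables, constants and extremes of set terms. Set terms are built with $\cup,\cap,\setminus$ from $\emptyset$, set variables, and singletons of integer variables, constants or extremes. In $\mathcal{PS}^{\#}$, the inequalities may also contain cardinalities of set terms.

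A *difference-bound relation* $\theta$ over a finite set $Z$ of integer variables is a conjunction of atoms $a\le b+c$ with $a,b\in Z\cup Z'$, where $Z'$ is a primed copy of $Z$. A *run of length* $m\ge0$ is a sequence $\vec z_0,\dots,\vec z_m$ such that $\theta(\vec z_t,\vec z_{t+1})$ holds for all $t<m$. We write $u_t$ for the value of $u\in Z$ in $\vec z_t$. The variable $u$ is *rising* if $\theta$ contains $u\le u'$, *falling* if $\theta$ contains $u'\le u$, and *monotone* in either case.

**Definition 2** (Run constraints). Let $M\subseteq Z$ consist of monotone variables. The *run atom*
$$\mathsf{Run}_\theta(m,\vec x,\vec y,(V_u)_{u\in M})$$
states that some run of length $m$ from $\vec x$ to $\vec y$ satisfies $V_u=\{u_0,\dots,u_m\}$ for all $u\in M$. The atom is *rising* if $M=Z$ and all variables are rising. It is *unary* if $|Z|=1$. The logic $\mathcal{RC}$ is the closure of $\mathcal{PS}^{\#}$ formulae and run atoms under $\wedge$, $\vee$ and $\exists$.

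A *vector addition system with states* (VASS) is a finite automaton whose transitions add integer vectors to counters that must stay nonnegative. We use the following results.

**Theorem 1** (Konečný [15]). *Given a difference-bound relation, one can compute in polynomial time an existential Presburger formula in $m,\vec x,\vec y$ which states that there is a run of length $m$ from $\vec x$ to $\vec y$.*

**Theorem 2** ([18, 5, 17]). *Reachability between two given configurations of a VASS is Ackermann-complete.*

The class Ackermann is closed under elementary Turing reductions [22]. We also use that a Presburger formula can be converted in elementary time into a Boolean combination of linear inequalities and congruences, and into a finite union of linear sets $\vec b+\mathbb N\vec p_1+\dots+\mathbb N\vec p_j$ [9, 12].

## 3 Linearly compositional predicates with interacting set parameters

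We recall the logic of [8]. A formula has the form $\Phi=\Pi\wedge\Delta\wedge\Sigma$, where

- $\Pi$ is a conjunction of equalities and disequalities between location variables;
- $\Delta$ is a $\mathcal{PS}$ formula;
- $\Sigma$ is a separating conjunction of atoms $\mathtt{emp}$, $E\mapsto(\rho)$ and $P(E,\vec\alpha;F,\vec\beta;\vec\xi)$, for a single predicate $P$.

A record $\rho$ assigns location variables or integer terms to fields, and all records have the same fields. The tuples $\vec\alpha$ and $\vec\beta$ have matching types and consist of location and set variables. The rules of $P$ are
$$
\begin{aligned}
P(E,\vec\alpha;F,\vec\beta;\vec\xi)&::=E=F\wedge\vec\alpha=\vec\beta\wedge\mathtt{emp},\\
P(E,\vec\alpha;F,\vec\beta;\vec\xi)&::=\exists\vec X\,\exists\vec W.\ \varphi\wedge E\mapsto(\rho)*P(Y,\vec\gamma;F,\vec\beta;\vec\xi),
\end{aligned}
$$
with location variables $\vec X$ and set variables $\vec W$. We always impose the following conditions, numbered as in [8].

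- **C1.** Neither $\varphi$ nor $\rho$ mentions $F$ or $\vec\beta$.
- **C2.** $\varphi$ belongs to $\mathcal{DBS}$.
- **C4.** No variable is repeated within the recursive call or within $\rho$.
- **C5.** $\vec\xi$ consists of location variables, and $\rho$ mentions every location variable of $\vec\alpha,\vec\xi,\vec X$.
- **C6.** $Y$ is in $\vec X$, and each entry of $\vec\gamma$ is $E$ or belongs to $\vec X$ or $\vec W$.

A model is an assignment together with a finite heap, over infinitely many available locations. A points-to atom describes exactly one cell, $*$ is disjoint union, and $P$ has its least fixed point semantics.

The procedure of [8] disregards the data fields of $\rho$. We make the corresponding assumption explicit: *$\varphi$ implies that the integer terms in the record of the inductive rule are defined.* For a term $\min S$ or $\max S$, it suffices to add $\min S\le\max S$ to $\varphi$. For each integer term $e$ in a points-to atom of $\Sigma$, we add $e=e$ to $\Delta$.

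Let $S_1,\dots,S_k$ be the set variables of $\vec\alpha$, which we call the *set parameters*. Let $S_1',\dots,S_k'$ be the corresponding entries of $\vec\gamma$.

**Definition 3.** An atom of $\varphi$ is *local* if its variables lie in $\{S_i,S_i'\}$ for some $i$. The predicate $P$ is *independent* if all atoms of $\varphi$ are local, and *set-local* if all its set atoms are local.

Independence is condition C3 of [8]. A parameter constrained by $\min S_i=\max S_i$ acts as an integer. Set-local predicates therefore also allow integer parameters, related to each other and to the extremes of the sets by arbitrary difference bounds.

A variable of $\vec W$ that is missing from $\vec\gamma$ can be appended to $\vec\gamma$, provided that the head and every predicate atom of $\Sigma$ receive two fresh arguments. This preserves satisfiability and both properties of Definition 3. We thus regard $\varphi(\vec S,\vec S')$ as a binary relation on $k$-tuples of sets, and write $\varphi^n$ for its $n$-th power.

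**Example 1.** The following predicates describe singly linked segments. The predicate $\mathit{dseg}$ stores $\min S$ in each cell and has the constraint
$$S=S'\cup\{\min S\}\ \wedge\ \min S'\le\min S+2.$$
It is independent, and describes sorted lists with gaps of at most 2. The predicate $\mathit{iseg}$ stores $\min S_1$ and $\min S_2$ and has the constraint
$$\bigwedge_{i=1,2}\big(S_i=S_i'\cup\{\min S_i\}\wedge\min S_i<\min S_i'\big)\ \wedge\ \min S_1<\min S_2.$$
It is set-local, and describes the lists of intervals mentioned in the introduction.

## 4 Satisfiability of the separation logic

**Theorem 3** (Main theorem). *Under the conventions of Section 3, the following hold.*

1. *For independent predicates, satisfiability is PSPACE-complete, and every satisfiable formula has a model with at most exponentially many cells. Hardness holds for the fixed predicate $\mathit{dseg}$.*
2. *For set-local predicates, satisfiability is decidable and Ackermann-complete. Hardness holds for the fixed predicate $\mathit{iseg}$.*
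3. *For some fixed predicate that is not set-local, satisfiability is undecidable.*

*The upper bounds hold with $P$ as part of the input, binary constants and $\Delta\in\mathcal{PS}^{\#}$. The lower bounds hold with $\Delta\in\mathcal{PS}$.*

We first remove the heap, by the method of [11, 8]. For every predicate atom $a=P(G,\vec\mu;H,\vec\nu;\vec\chi)$ of $\Sigma$, choose $\varepsilon_a\in\{0,1,2\}$. This is the number of uses of the inductive rule, where 2 means "at least two".

Form a list of allocated variables. It contains the root of each points-to atom and the root $G$ of each atom $a$ with $\varepsilon_a\ge1$. If $\gamma_j=E$ for some $j$, it also contains $\nu_j$ for each $a$ with $\varepsilon_a=2$. Let $\mathsf{Loc}_\varepsilon$ be the conjunction of $\Pi$ with the following conditions:

- the entries of the list are pairwise different;
- if $\varepsilon_a=0$, then $G=H$ and the location entries of $\vec\mu$ and $\vec\nu$ agree;
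- if $\varepsilon_a=1$ and $\gamma_j=E$, then $\nu_j=G$.

Writing $\mathsf{dt}$ for the projection to set variables, put
$$\mathsf{Abs}_\varepsilon=\Delta\wedge\bigwedge_a\Big(\min(n_a,2)=\varepsilon_a\ \wedge\ \varphi^{n_a}(\mathsf{dt}(\vec\mu),\mathsf{dt}(\vec\nu))\Big),$$
where the $n_a$ are fresh integer variables.

**Lemma 1.** *$\Phi$ is satisfiable iff $\mathsf{Loc}_\varepsilon$ and $\mathsf{Abs}_\varepsilon$ are both satisfiable for some $\varepsilon$. Their solutions yield a model in which $a$ occupies $n_a$ cells.*

*Proof.* Given a model, let $n_a$ be the number of cells of $a$. The first cell is $G$. If $\gamma_j=E$, the base rule forces the last cell to be $\nu_j$. Hence both formulae hold.

Conversely, give $a$ a sequence of $n_a$ cells, using fresh locations for those that are not in the list. In each unfolding, let $Y$ be the next cell, or $H$ in the last unfolding. In the last unfolding, give the variables of $\vec X$ that occur in $\vec\gamma$ the values prescribed by $\vec\nu$. This is consistent by C4 and C6. The other location variables are arbitrary. The set variables follow a witness for $\varphi^{n_a}$, and $\rho$ then determines the contents of each cell. ∎

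Satisfiability of $\mathsf{Loc}_\varepsilon$ is decidable in polynomial time. Proposition 1 below expresses $\mathsf{Abs}_\varepsilon$ in $\mathcal{RC}$, and Proposition 2 decides the resulting formula. Together they give the upper bounds of Theorem 3, including the bound on the number of cells. The lower bounds are proved in Section 7.

## 5 Powers of difference-bound set relations

**Proposition 1.** *If $P$ is set-local, one can compute in elementary time an $\mathcal{RC}$ formula in $n,\vec A,\vec B$ that defines $\varphi^n(\vec A,\vec B)$ and whose run atoms are all rising. If $P$ is independent, polynomial time suffices, and the run atoms are also unary.*

*Remark.* It is important to retain $n$. Consider the constraint of $\mathit{iseg}$ without its last atom. The formula in Appendix C.4 of the arXiv version of [8] synchronises the parameters only through their extremes. It therefore relates $(\{0,1,2\},\{0,2\})$ to $(\{2\},\{2\})$. This pair is not in the transitive closure, because the first component takes exactly two steps and the second exactly one.

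### From sets to their extremes

Let $P$ be set-local. An index $i$ is *idle* if no extreme of $S_i$ or $S_i'$ occurs in $\varphi$. A non-idle index is

- *shrinking* if $\varphi$ has an atom $S_i=S_i'\cup T$;
- *growing* if it is not shrinking and $\varphi$ has an atom $S_i'=S_i\cup T$;
- *loose* otherwise.

For non-idle $i$, let the integer variables $\ell_i,r_i,\ell_i',r_i'$ stand for $\min S_i,\max S_i,\min S_i',\max S_i'$. Over these variables, let $\theta$ be the conjunction of the arithmetic atoms of $\varphi$, the atoms $\ell_i\le r_i$ and $\ell_i'\le r_i'$, and the translations of the set atoms with non-idle index. The *translation* of $U=W\cup T$ consists of:

- $\min U\le e\le\max U$ for every term $e$ listed in $T$;
- if $U$ and $W$ are different variables, $\min U\le\min W$ and $\max W\le\max U$. The first becomes an equality if the term $\min U$ is not listed in $T$, and the second if $\max U$ is not listed.

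If $i$ is shrinking, then $\ell_i$ is rising and $r_i$ is falling. If $i$ is growing, the directions are reversed. Let $M$ consist of $\ell_i$ and $r_i$ for these two kinds of index. Let $\mathsf{ext}(\vec C)$ list the extremes of the non-idle components of $\vec C$.

**Lemma 2.** *For $n\ge2$, $\varphi^n(\vec A,\vec B)$ is equivalent to*
$$
\begin{aligned}
\exists\vec C,\vec D,\vec V.\ \ &\varphi(\vec A,\vec C)\wedge\varphi(\vec D,\vec B)\wedge\mathsf{Run}_\theta\big(n-2,\mathsf{ext}(\vec C),\mathsf{ext}(\vec D),(V_u)_{u\in M}\big)\wedge\bigwedge_{i\text{ idle}}C_i=D_i\\
&\wedge\bigwedge_{i\text{ shrinking}}C_i=D_i\cup V_{\ell_i}\cup V_{r_i}\ \wedge\bigwedge_{i\text{ growing}}D_i=C_i\cup V_{\ell_i}\cup V_{r_i}.
\end{aligned}
$$

*Proof.* Write $\sigma(U,W)$ for $U=W\cup\{\min U,\max U\}$. We begin with three facts about nonempty sets.

(a) *A local atom $U=W\cup T$ implies its translation. If $U,W$ are different variables, it also implies $\sigma(U,W)$.* The inequalities follow from $W\cup T\subseteq U$. Since the extremes of $W$ lie in $W$, every element of $U\setminus W$ is an extreme of $U$ listed in $T$. If $\min U\notin W$, then $U$ has at least two elements, so the listed term is $\min U$ itself. The same holds for $\max U$.

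(b) *For shrinking $i$, the translations and $\sigma(S_i,S_i')$ imply every set atom $U=W\cup T$ of index $i$.* From $\sigma$ we get $S_i'=S_i\cap[\min S_i',\max S_i']$, so the translation gives $T\subseteq U$. This settles the case where $U$ and $W$ are the same variable. Let $(U,W)=(S_i,S_i')$. An element of $S_i\setminus S_i'$ is an extreme of $S_i$ that differs from the corresponding extreme of $S_i'$, so it is listed in $T$. Finally, if $(U,W)=(S_i',S_i)$, the translation forces $S_i=S_i'$. The statement for growing indices is symmetric.

(c) *For loose $i$, the set atoms only say that certain extremes belong to $S_i$ or $S_i'$.* They follow from their translations when both sets are intervals. They also persist when a set is enlarged without changing its extremes.

Suppose that $\vec S^0,\dots,\vec S^n$ witnesses $\varphi^n(\vec A,\vec B)$. An idle component is either constant or unconstrained, so we may assume that it is constant on $[1,n-1]$. For non-idle $i$, each of $S_i^1,\dots,S_i^{n-1}$ is both the source and the target of a step, and hence is nonempty. Take $\vec C=\vec S^1$ and $\vec D=\vec S^{n-1}$. By (a), the extremes form a run of $\theta$, and iterating $\sigma$ gives the set equations.

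Conversely, let the formula hold with a run of length $m=n-2$. For $t\in[0,m]$, define
$$
R_i^t=\begin{cases}
C_i& i\text{ idle},\\
D_i\cup\{\ell_{i,s},r_{i,s}:t\le s\le m\}& i\text{ shrinking},\\
C_i\cup\{\ell_{i,s},r_{i,s}:0\le s\le t\}& i\text{ growing},\\
[\ell_{i,t},r_{i,t}]& i\text{ loose}.
\end{cases}
$$
For non-idle $i$, the extremes of $R_i^t$ are $\ell_{i,t}$ and $r_{i,t}$. In the shrinking and growing cases this follows from monotonicity, and consecutive sets satisfy $\sigma$ in the appropriate direction. By (b) and (c), $\varphi(\vec R^t,\vec R^{t+1})$ holds for $t<m$. The tuples $\vec R^0$ and $\vec R^m$ are $\vec C$ and $\vec D$ with the loose components enlarged to intervals. So (c) also gives $\varphi(\vec A,\vec R^0)$ and $\varphi(\vec R^m,\vec B)$. ∎

### From arbitrary runs to rising runs

**Lemma 3.** *Suppose that $M=Z$, and that $Z$ is partitioned into a group of rising variables and a group of falling variables. Then the run atom can be rewritten in polynomial time into an $\mathcal{RC}$ formula whose only run atoms are one rising atom over each nonempty group.*

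*Proof.* Write out the cases $m=0$ and $m=1$. For $m\ge2$, quantify $\vec z_1$ and $\vec z_{m-1}$, and assert $\theta$ for the first and last steps.

If $u$ is rising and $w$ is falling, then $u_{t+e}-w_{t+e'}$ is nondecreasing in $t$ for all $e,e'\in\{0,1\}$. An atom relating the two groups therefore holds at every step once it holds at the first and the last. Such atoms can be omitted from the middle $m-2$ steps.

What remains is one run for each group, and the two runs share only their length. Reversing time in the falling group makes it rising. Finally, $V_u$ consists of the values of $u$ in the middle part together with $u_0$ and $u_m$. ∎

Loose indices give rise to variables that need not be monotone. The next lemma removes them, and is proved in Appendix A.

**Lemma 4.** *Every run atom can be rewritten in elementary time into an $\mathcal{RC}$ formula in which every run atom has $M=Z$.*

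*Proof of Proposition 1.* Write out the cases $n=0$ and $n=1$. For $n\ge2$, apply Lemmas 2, 4 and 3, in this order.

If $P$ is independent, Lemma 4 is not needed. The run atom of Lemma 2 splits into one atom over $\{\ell_i,r_i\}$ for each non-idle $i$, all of length $n-2$. For loose $i$, Theorem 1 replaces the atom by an existential Presburger formula. For shrinking or growing $i$, apply Lemma 3 with the groups $\{\ell_i\}$ and $\{r_i\}$. ∎

## 6 Satisfiability of $\mathcal{RC}$

**Proposition 2.** *Satisfiability of $\mathcal{RC}$ formulae whose run atoms are all rising is in Ackermann. If these atoms are also unary, it is in PSPACE, and a satisfiable formula has a solution whose integer variables have polynomially many bits.*

The proof has three steps.

**Step I: Flattening.** A *basic system* is a conjunction of

1. linear equations and inequalities over integer variables;
2. equations $S=\emptyset$ and $S=S_1\circ S_2$ with $\circ\in\{\cup,\cap,\setminus\}$;
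3. equations $x=|S|$, $x=\min S$ and $x=\max S$;
4. rising atoms, written $\mathsf{Rise}_\theta(m,\vec V)$.

The endpoints of a rising run are $\min V_u$ and $\max V_u$, so they are covered by item 3.

We reduce to basic systems in nondeterministic polynomial time. Outside the $\mathcal{PS}^{\#}$ subformulae, choose disjuncts, rename bound variables apart and drop the quantifiers. Guess, bottom-up, which set subterms are empty. This determines which terms are defined, and atoms with undefined terms become false. Name each defined subterm by a fresh variable, and record the guesses as $|S|=0$ or $|S|\ge1$. The equation $S=\{x\}$ becomes $|S|=1\wedge\min S=x$. Finally, guess truth values for the remaining atoms that make the $\mathcal{PS}^{\#}$ subformulae true. An inclusion $S\subseteq S'$ becomes $|S\setminus S'|=0$, and its negation becomes $|S\setminus S'|\ge1$.

**Step II: Encoding by words.** Let the system have the set variables $S_1,\dots,S_k$. An offset $o\in\mathbb Z$ and a word $w_0w_1\cdots$ over $\{0,1\}^k$ encode the sets
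$$S_j=\{o+i:\text{bit }j\text{ of }w_i\text{ is }1\}.$$
Every tuple of finite sets has such an encoding.

We build a finite automaton $\mathcal A$ whose transitions add vectors in $\{0,1\}^d$ to $d$ counters, which start at zero. The equations of item 2 restrict its alphabet. For $x=|S|$, one counter counts the letters belonging to $S$. For $x=\min S$ or $x=\max S$, the automaton checks that such a letter exists. It counts the letters before the first or the last one, respectively, and this count must equal $x-o$.

Thus items 1–3 hold iff $\mathcal A$ has an accepting run on the word whose final counter values, together with $o$ and the integer variables, satisfy a linear system $\Lambda$. Both $d$ and the size of $\Lambda$ are polynomial. States of $\mathcal A$ have polynomially many bits, and its transitions can be checked in polynomial time.

**Step III: Rising atoms.** There are two cases.

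*Case 1: all atoms are unary.* If $\theta$ is unsatisfiable, then $\mathsf{Rise}_\theta(m,V)$ says that $m=0$ and $|V|=1$. Otherwise $\theta$ is equivalent to $a\le u'-u\le b$, where $0\le a\le b\le\infty$. The atom then holds iff

- $V\neq\emptyset$, and the differences between consecutive elements of $V$ lie in $[a,b]$;
- $|V|=m+1$ if $a>0$, and $|V|\le m+1$ if $a=0$.

The second condition is handled by Step II. For the first, $\mathcal A$ remembers the distance to the previous element of $V$, truncated just above the largest finite bound. This takes polynomially many bits. The number $N$ of states of $\mathcal A$ is therefore at most exponential.

Take an accepting run that satisfies $\Lambda$, and cut it at the first occurrence of each state. From each piece, remove cycles of length at most $N$ until fewer than $N$ transitions remain. The result is an accepting run of length at most $N^2$ that visits the same states. Each removed cycle can be inserted into it any number of times. The cycles have at most $(N+1)^d$ different effects on the counters.

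Introduce one unknown multiplicity for each effect, and substitute the resulting counter values into $\Lambda$. Add slack variables, and write integers as differences of natural numbers. We obtain a solvable system of $r$ equations in $s$ unknowns over $\mathbb N$, with coefficients and constants of absolute value at most $\kappa$. Here $r$ is polynomial, and $s$ and $\kappa$ are at most exponential. By Papadimitriou's theorem [21], such a system has a solution with entries at most $s(r\kappa)^{2r+1}$, which is again at most exponential.

Hence there is a witness of exponential length whose integer variables have polynomially many bits. We guess the run one transition at a time, keep the counters in binary, and then guess the integer variables and check $\Lambda$. Savitch's theorem gives membership in PSPACE.

*Case 2: arbitrary rising atoms.* We use VASS whose transitions either read a letter or are silent. The following lemma is proved in Appendix B.

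**Lemma 5.** *Let all variables of $\theta$ be rising. One can construct in elementary time a VASS with designated length counters that has the following property. For every word encoding $\vec V$ and every $m$, the atom $\mathsf{Rise}_\theta(m,\vec V)$ holds iff the VASS can read the word from its initial state with zero counters, and reach a final state with all length counters equal to $m+1$ and all other counters zero.*

Take the product of $\mathcal A$ with one such VASS for each rising atom, synchronising on letters. The basic system is satisfiable iff the product can reach a final state with its counters in a certain Presburger-definable set. This set is defined by $\Lambda$ and the conditions of Lemma 5, with the integer variables and $o$ quantified existentially.

Write the set as a finite union of linear sets. Append a component that chooses one of them, subtracts its base vector, and subtracts its periods any number of times. It remains to decide whether a final configuration with zero counters is reachable. There are at most exponentially many basic systems, and all constructions are elementary. Theorem 2 completes the proof of Proposition 2. ∎

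## 7 Lower bounds

In all three reductions, every predicate atom receives fresh location variables. By Lemma 1, it then acts as the constraint $\exists n.\,\varphi^n$ on its set arguments. We may use terms as arguments, since $\Delta$ can name them.

### Independent predicates

We reduce from the following problem. The input consists of a map $f:\{0,1\}^r\to\{0,1\}^r$, given by Boolean formulae, and vectors $a,b$ with $f(b)=b$. The question is whether $f^j(a)=b$ for some $j$. This is PSPACE-hard: let $f$ be the step function of a deterministic polynomial-space machine with a unique accepting configuration.

Let $z\ge1$ be an integer variable. For $A\subseteq[0,z]$, a $\mathit{dseg}$ atom from $A\cup\{-1,z+1\}$ to $\{z+1\}$ says that $A$ is *dense*, meaning that it meets $\{v,v+1\}$ for every $v\in[0,z-1]$.

Take a set $U$ with $\min U=0$ and $\max U=z$, and subsets $O$, $Q_i$ and $X_{ij}$ of $U$, for $i\in\mathbb Z_3$ and $j\in[1,r]$. Let $x_i(v)\in\{0,1\}^r$ record which of $X_{i1},\dots,X_{ir}$ contain $v$. We impose the following conditions.

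1. $O$ and $U\setminus O$ are dense.
2. $Q_0,Q_1,Q_2$ partition $U$, and $x_{i+1}(v)=f(x_i(v))$ for all $v\in Q_i$.
3. For all $i,j$, both $Q_{i+1}\cup A_{ij}$ and $Q_{i+1}\cup(U\setminus A_{ij})$ are dense, where $A_{ij}$ is the symmetric difference of $X_{ij}$ and $O$.
4. $c(0)=a$ and $c(z)=b$, where $c(v)$ denotes $x_i(v)$ for $v\in Q_i$.

Conditions 2 and 4 are $\mathcal{PS}$ formulae of polynomial size. Condition 1 says that $U=[0,z]$ and that membership in $O$ alternates. Given this, condition 3 says exactly that
$$x_i(v)=x_i(v+1)\quad\text{whenever } v,v+1\notin Q_{i+1}.$$

Suppose that the conditions hold, and let $v,v'$ be adjacent, in either order. If both lie in $Q_i$, then $c(v)=c(v')$. If $v\in Q_i$ and $v'\in Q_{i+1}$, then neither lies in $Q_{i+2}$, so
$$c(v')=x_{i+1}(v')=x_{i+1}(v)=f(c(v)).$$
Since $f(b)=b$, a vector $c$ reaches $b$ iff $f(c)$ does. This property thus passes from $c(z)=b$ to $c(0)=a$.

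Conversely, let $f^z(a)=b$ with $z\ge1$. Let $O$ contain the even positions. For $i=v\bmod3$, put $v$ in $Q_i$, and set $x_i(v)=f^v(a)$ and $x_{i+1}(v)=f^{v+1}(a)$, with $x_{i+2}(v)$ arbitrary. All four conditions hold. ∎

### Set-local predicates

We reduce from VASS reachability. After an elementary transformation, all updates lie in $\{-1,0,1\}$, and the question is whether $(q_0,\vec0)$ reaches $(q_f,\vec0)$.

Regard the states and counters as places holding tokens. A transition consumes one token from its source state and from each counter that it decrements. It produces one in its target state and in each counter that it increments. Add a transition $\mathit{in}$ that only produces a token in $q_0$, and a transition $\mathit{out}$ that only consumes one from $q_f$. The instance is positive iff some firing sequence leads from the empty marking to itself and uses each new transition exactly once.

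A sequence of transitions leads from the empty marking to itself iff the following holds for every place: productions and consumptions are equally many, and for each $j$ the $j$-th production strictly precedes the $j$-th consumption.

Take pairwise disjoint sets $T_\tau$, one for each transition $\tau$, to hold its firing times. Require $T_{\mathit{in}}$ and $T_{\mathit{out}}$ to be singletons, and let $z$ exceed all firing times. For each place, let $A$ and $B$ be the unions of the $T_\tau$ over its producers and its consumers, respectively. Add an $\mathit{iseg}$ atom from $(A\cup\{z\},B\cup\{z\})$ to $(\{z\},\{z\})$. Each unfolding removes the minimum of both sets. So the atom says that $|A|=|B|$ and that, for all $j$, the $j$-th element of $A$ is smaller than the $j$-th element of $B$. This is the required condition. ∎

### Unrestricted predicates

It is remarked in [8] that adding disjunction to $\mathcal{DBS}$ would allow counter machines to be encoded. We show that conjunctions of non-local atoms already define multiplication.

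Represent integers by sets $S$ with $\min S=\max S$. An equation $\{a,b\}=\{c,d\}$ between such integers is expressed by
$$W=S_a\cup\{\min S_b\}\ \wedge\ W=S_c\cup\{\min S_d\},$$
where $W$ is existentially quantified in the rule. In the same way, $v\in\{a,b\}$ is expressed by $\{a,b\}=\{a,b,v\}$. A term $u+1$ is named by a further singleton.

Consider the singly linked predicate with integer parameters $l,h,x,y,z$, existentially quantified integers $u,v,w$, and the constraint
$$
\begin{gathered}
l'=l,\quad h'=h,\quad z'=z+1,\quad l\le x\le h,\quad l\le x'\le h,\quad h+2\le y,\quad h+2\le y',\\
\{u,v\}=\{x,y\},\quad v\in\{h,y\},\quad\{u+1,w\}=\{x',y'\},\quad w\in\{l,y\}.
\end{gathered}
$$
There are two cases.

- If $(u,v)=(x,y)$, then $u+1<y'$. Hence $x'=x+1\le h$ and $y'=w=y$.
- If $(u,v)=(y,x)$, then $x=h$ and $u+1>x'$. Hence $y'=y+1$ and $x'=w=l$.

When $l\le x\le h$ and $y\ge h+2$, the first step is possible exactly if $x<h$, and the second exactly if $x=h$. For $a\ge1$, the tuple reached from $(1,a,1,a+2,0)$ after $n$ steps is therefore
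$$\big(1,\ a,\ 1+(n\bmod a),\ a+2+\lfloor n/a\rfloor,\ n\big).$$
So, for $a,b\ge1$, the tuple $(1,a,1,a+2+b,c)$ is reachable iff $c=ab$. Every system of linear equations and equations $c=ab$ over the positive integers can thus be expressed. Solvability of such systems is undecidable [20]. This completes the proof of Theorem 3. ∎

## 8 Conclusion

Under the conventions of Section 3, satisfiability is PSPACE-complete for independent predicates, Ackermann-complete for set-local predicates, and undecidable without a locality condition. The lower bounds carry over to entailment, by taking an unsatisfiable consequent. We prove no upper bound for entailment. We also leave open whether satisfiability remains decidable when the only non-local set atoms have the form $S_i=S_i'\cup\{\min S_j\}$.

## A Details of Section 5: proof of Lemma 4

Add a variable $\omega$ to $Z$ and $M$, with the atoms $\omega'=\omega$, $z\le\omega$ and $z'\le\omega'$ for all $z\in Z$. Quantify its endpoints and its set of values existentially. Since runs are finite, the meaning of the atom is unchanged. The case $m=0$ is written out, so let $m\ge1$.

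Call a function $[0,m]\to\mathbb Z\cup\{\infty\}$ *$(p,K)$-tame* if $[0,m]$ can be split into at most $K$ intervals such that, within each interval, the function is monotone on every residue class modulo $p$.

**Claim 1.** *The minimum of $j$ functions that are $(p,K)$-tame is $(p,(p+1)jK)$-tame.*

*Proof.* Take a common refinement with at most $jK$ intervals. On one residue class in one interval, the minimum has the form $\min(F,G)$, with $F$ nondecreasing and $G$ nonincreasing. The inequality $F\le G$ holds on an initial segment. So one further cut for each class suffices. ∎

Let $\mathcal G_m$ be the unfolded constraint graph. Its nodes are $Z\times[0,m]$, and $Z\times\{t\}$ is *column* $t$. For every atom $a\le b+c$ and every $t<m$, there is an edge of weight $c$ from the node of $b$ to the node of $a$. Here unprimed variables lie in column $t$, and primed variables lie in column $t+1$.

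Runs of length $m$ are the integer labellings of the nodes that satisfy all edge inequalities. If a run exists, then $\mathcal G_m$ has no negative cycle. In that case, as for every solvable system of difference constraints, the distance $\delta_m(a,b)\in\mathbb Z\cup\{\infty\}$ is the supremum of $f(b)-f(a)$ over all runs $f$ of length $m$.

**Claim 2.** *One can compute $p$ and $K_0$ in elementary time such that $t\mapsto\delta_m(a,(z,t))$ is $(p,K_0)$-tame for every $m$ admitting a run, every node $a$, and every $z\in Z$.*

*Proof.* Fix $y,z\in Z$. Cutting a run at columns $s$ and $t$ and applying Theorem 1 to the three parts, we obtain a Presburger formula stating that some run of length $m$ has $z_t-y_s\ge d$. Hence the function
$$(m,s,t)\mapsto\delta_m((y,s),(z,t))$$
is Presburger-definable.

The graph of its finite part is a finite union of linear sets. A linear set contained in the graph of a function lies in the graph of a rational affine function. Indeed, a linear dependency between the projected periods must also hold in the last coordinate, since otherwise two points would have the same projection. So the domain is covered by finitely many Presburger sets, on each of which the function is affine or constantly $\infty$.

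Eliminate quantifiers from the definitions of these sets, for all $y,z$. Let $p$ be a common multiple of the moduli, and let $K_0-1$ be the total number of inequalities. For fixed $m$ and $s$, each inequality changes its truth value at most once as $t$ grows. This gives at most $K_0$ intervals, within which membership in each set depends only on $t\bmod p$. Affine functions of $t$ are monotone, so the claim follows. ∎

**Claim 3.** *One can compute $K$ in elementary time with the following property. For every run $f$ there is a run $g$ of the same length that agrees with $f$ on columns $0$ and $m$ and on all variables of $M$, and such that $g(z,\cdot)$ is $(p,K)$-tame for every $z\in Z$.*

*Proof.* For a set $F$ of nodes, put
$$g_F(b)=\min_{a\in F}\big(f(a)+\delta_m(a,b)\big).$$
This labelling satisfies all edge inequalities, is at least $f$, and equals $f$ on $F$. Write $g_\partial$ when $F$ consists of columns $0$ and $m$, and $g_u$ when $F=\{u\}\times[0,m]$. Let $g$ be the minimum of $g_\partial$ and all $g_u$ with $u\in M$. It is finite because of $\omega$, so it is a run with the required values.

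By Claims 1 and 2, $g_\partial(z,\cdot)$ is tame with a bound independent of $f$ and $m$. By Claim 1, it remains to show the same for each $g_u(z,\cdot)$.

Suppose that $u$ is rising. Let $B$ be the set of nodes in the columns $t\le p$, and put
$$\gamma(t)=g_u(z,t),\qquad\beta(t)=\min_{a\in B}\big(g_u(a)+\delta_m(a,(z,t))\big).$$
The triangle inequality gives $\gamma\le\beta$. Since $|B|\le(p+1)|Z|$, the function $\beta$ is $(p,K_1)$-tame with $K_1=(p+1)^2|Z|K_0$. Moreover,
$$\gamma(t)<\beta(t)\quad\Longrightarrow\quad t>p\ \text{ and }\ \gamma(t-p)\le\gamma(t).\tag{$*$}$$
To see this, take a path from a node $(u,s)$ to $(z,t)$ that attains $\gamma(t)$. It avoids $B$, since otherwise $\gamma(t)\ge\beta(t)$. It can therefore be shifted $p$ columns to the left, keeping its weight. As $f(u,s-p)\le f(u,s)$, we obtain $(*)$.

Now consider one residue class within one interval of a partition for $\beta$, and consecutive members $t-p$ and $t$ of that class.

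- Suppose that $\beta$ is nondecreasing there. If $\gamma(t)=\beta(t)$, then $\gamma(t-p)\le\beta(t-p)\le\gamma(t)$. Otherwise $(*)$ applies. So $\gamma$ is nondecreasing.
- Suppose that $\beta$ is nonincreasing there. If $\gamma(t)<\beta(t)$, then $\gamma(t-p)\le\gamma(t)<\beta(t)\le\beta(t-p)$. So $\gamma<\beta$ holds on an initial segment, where $\gamma$ is nondecreasing. On the rest, $\gamma=\beta$ is nonincreasing.

Hence $\gamma$ is $(p,(p+1)K_1)$-tame. If $u$ is falling, use the columns $t\ge m-p$ and shift to the right. ∎

We can now write the formula. Group $p$ consecutive columns into a *block*. Let $\theta^{[p]}$ be the difference-bound relation over $p|Z|$ variables which says that the $2p$ columns of two consecutive blocks form a run of $\theta$. A *block relation* is obtained from $\theta^{[p]}$ by adding $v\le v'$ or $v'\le v$ for each of its variables $v$. A *segment* is either a single step of $\theta$, or a run of length $j\ge1$ of a block relation, read as a run of $\theta$ of length $(j+1)p-1$.

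Every concatenation of segments is a run of $\theta$. Conversely, take the run $g$ of Claim 3 and a common refinement of the partitions of its variables, with at most $|Z|K$ intervals. An interval with fewer than $2p$ columns is covered by single steps. A longer interval is covered by one run of a block relation and fewer than $p$ single steps. Counting the steps between intervals, $g$ is a concatenation of at most $2p|Z|K$ segments.

The run atom is therefore equivalent to a disjunction over all sequences of at most $2p|Z|K$ segment types. Each disjunct quantifies the lengths, endpoints and value sets of its segments. It identifies adjacent end columns, equates the outer ones with $\vec x$ and $\vec y$, and requires the lengths to sum to $m$. It expresses $V_u$ as the union of the values of $u$ in the single steps and the value sets of the $p$ copies of $u$ in the block runs. All variables of a block relation are monotone, and the formula has elementary size. ∎

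## B Details of Section 6: proof of Lemma 5

Let $h=|Z|\ge1$. Let $C\ge1$ bound the absolute values of the constants of $\theta$, and put $D=hC$.

### The construction

The VASS works in rounds $q=o,o+1,\dots$, one for each letter. Each round consists of silent moves followed by reading the letter at position $q$. The finite control stores all values relative to $q$, so it does not depend on $o$.

*Guessing the run.* In round $q$, the VASS may repeatedly *emit*, for any $u\in Z$, a value in $[q,q+D]$. Each emission increments the length counter of $u$. The control stores the set of values $\ge q$ emitted for $u$ so far, and permits only values that are at least as large as all of them. It requires at least one emission for each $u$, and guesses which one is the last.

When reading the letter at $q$, the control checks that $q$ has been emitted for $u$ iff $q\in V_u$. After the last letter, the stored sets must be empty. If all length counters end at $m+1$, we thus obtain nondecreasing sequences $u_0,\dots,u_m$ with value sets $V_u$.

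*Checking an atom.* Each atom of $\theta$ requires
$$u_{t+e}\le w_{t+e'}+c\qquad(0\le t<m)$$
for some $u,w\in Z$ and $e,e'\in\{0,1\}$. Each atom has its own copy of the following mechanism.

Call $s_t=u_{t+e}$ a *supply* and $d_t=w_{t+e'}+c$ a *demand*. Every emission for $u$ creates a supply, except the last one if $e=0$ and the first one if $e=1$. Demands are created likewise. All supplies and demands created in round $q$ lie in the *window*
$$W_q=[q-C,\ q+D+C],$$
whose size is $L=D+2C+1$.

Supplies are stored as tokens in $L$ counters, one for each residue modulo $L$. In round $q$, a token in counter $j$ *stands for* the unique $v\in W_q$ with $v-o\equiv j\pmod L$. The control keeps $q-o$ modulo $L$. A new token stands for the value of its supply. At any time, a token may be moved to a counter that stands for a larger value.

Demands are stored exactly, in the finite control. At most $h+2$ of them may be waiting, and the computation blocks if one leaves the window. A waiting demand may be removed together with a token that stands for a value not exceeding it. Final states have no waiting demands, and the token counters must end at zero.

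This VASS has at most doubly exponential size.

### Soundness

The value for which a token stands never decreases. Explicit moves increase it. When the window advances, tokens standing for $q-C$ come to stand for $q+D+C+1$, and the others keep their values.

An accepting computation therefore matches supplies and demands bijectively, with each supply at most its demand. Both sequences are nondecreasing. The demands $d_0,\dots,d_t$ are matched with $t+1$ supplies that are all at most $d_t$, so $s_t\le d_t$. Every atom holds at every step, and the emitted sequences form a run of $\theta$.

### Completeness

Fix a run with value sets $\vec V$, and a word encoding $\vec V$. We must schedule the emissions so that only boundedly many demands wait.

Let $N_u(q)=|\{t:u_t\le q\}|$. Write $u\to w$ if $\theta$ has an atom with $u$ or $u'$ on the left and $w$ or $w'$ on the right. By monotonicity, such an atom implies $u_t\le w_{t+1}+C$ for all $t<m$. Consequently,
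$$N_w(q)\le N_u(q+C)+1.$$
If $u\to^*y$, there is a path from $u$ to $y$ with at most $h$ edges, so $N_y(q)\le N_u(q+D)+h$. Define
$$E_u(q)=\max\Big(N_u(q),\ \max_{u\to^*y}N_y(q)-h\Big).$$
This function is nondecreasing in $q$. It equals $0$ at $o-1$ and $m+1$ at the last position of the word. It also satisfies
$$N_u(q)\le E_u(q)\le N_u(q+D),\tag{1}$$
$$E_w(q)\le E_u(q)+h\qquad\text{whenever }u\to w.\tag{2}$$
For (2), note that $E_w(q)\le\max_{w\to^*y}N_y(q)\le\max_{u\to^*y}N_y(q)$.

In round $q$, emit all $u_t$ with $E_u(q-1)\le t<E_u(q)$. Do so in order of increasing $t$ across all variables, breaking ties arbitrarily. By (1), these values lie in $[q,q+D]$, so the emissions are legal.

Fix an atom, with $u\to w$. Suppose that $w_t$ is being emitted in round $q$. All $u_s$ with $s<\min(t,E_u(q))$ have already been emitted. By (2), $E_u(q)\ge t+1-h$, so there have been at least $t+1-h$ emissions for $u$. Thus $w$ is never more than $h$ emissions ahead of $u$. The demands created so far outnumber the supplies by at most $h+1$.

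Match $d_t$ with $s_t$ as soon as both exist. Then at most $h+2$ demands ever wait. Before the window advances, move every token standing for $q-C$ to $q-C+1$. In round $q$, the token of $s_t$ then stands for $\max(s_t,q-C)$ at the time of matching. There are two cases.

- If $s_t$ exists when $d_t$ is created in round $q$, then $d_t\ge s_t$ and $d_t\ge q-C$. So the match is legal.
- Otherwise $s_t$ is created later, in a round $q\le s_t\le d_t$. The demand is then still in the window, and the new token stands for $s_t$. So this match is legal too.

At the end, all supplies and demands are matched, and every length counter equals $m+1$. ∎
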